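\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\best}{\mathrm{best}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Query Lower Bounds for Deterministic Streaming\\ Non-monotone Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deterministic streaming algorithms for non-monotone submodular maximization typically test each element against several candidate sets. We show that this repeated testing is necessary. We study one pass over $n$ elements under a cardinality constraint $k$. Only elements in memory can be queried or returned, and queries after the pass are free.

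For deterministic algorithms that never evict a stored element, store at most $n-k$ elements and make $q$ queries per element, we prove that the ratio is at most $\frac{q-1}{2q}+o(1)$ as $k\to\infty$. This is tight for every $q$ when the optimal value is given. In particular, the ratio $1/6$ of the two-set algorithm of Sun, Zhang and Zhang can be raised to $1/4$ within this class, and no further. We then allow eviction and amortization. As $\eps\to0$ and $k\eps^2\to\infty$, every deterministic $(1/2-\eps)$-approximation that stores at most $\eps^2n/k$ elements needs $\frac{1-o(1)}{2\eps}$ queries per element on average. Given the optimal value, this is again tight, including the constant. In contrast, a randomized algorithm reaches $1/2-\eps$ with one query per element given the optimal value, and with $O(\eps^{-3/4}\log k)$ queries per element without it.
\end{abstract}

\section{Introduction}

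Many selection tasks, such as data summarization and sensor placement, ask for $k$ elements that maximize a function with diminishing returns. When the data arrive as a long stream, an algorithm can keep only a few elements. Its work is then usually measured by the number of function evaluations per element.

The achievable ratios are well understood. For monotone functions, Badanidiyuru et al.~\cite{BMKK} obtain $1/2-\eps$ by a threshold rule, and Feldman et al.~\cite{FNSZ} show that small memory cannot beat $1/2$. When the optimal value $\OPT$ is known, the threshold rule is deterministic and makes \emph{one} query per element. For non-monotone functions, the known deterministic algorithms repeat the rule on disjoint candidate sets. Given $\OPT$, Sun, Zhang and Zhang~\cite{SZZ} use two sets, hence two queries per element, and obtain $1/6$. Alaluf et al.~\cite{AEFNS} and Kuhnle~\cite{Kuh} use $O(1/\eps)$ sets and an exhaustive search after the pass, and obtain $1/2-\eps$.

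Sun et al.\ ask whether deterministic algorithms can match randomized ones. If the queries per element are not counted, the results above say that they can. We study the question at a fixed number of queries per element. In practice, this determines how much each further candidate set can buy. In theory, it turns out to be a setting in which randomness provably helps.

\subsection{Our Contribution}

Our main results are two lower bounds for deterministic algorithms. Both hold even if $\OPT$ is given. Throughout, only elements in memory can be queried or returned, and queries after the pass are free.
\begin{itemize}
\item Call an algorithm \emph{non-preemptive} if it never evicts a stored element. With $q$ queries per element and at most $n-k$ stored elements, its ratio is at most $\frac{q-1}{2q}+o(1)$ as $k\to\infty$ (Theorem~\ref{thm:np}). So one query gives no constant ratio, and two queries, as in Algorithm~1 of \cite{SZZ}, give at most $1/4+o(1)$.
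\item For algorithms that may evict elements and spread $qn$ queries arbitrarily over the pass, the ratio is at most $\frac12-\frac{1-\delta}{2q}$ (Theorem~\ref{thm:gen}). Here $\delta>0$ is arbitrary, $q$ and $k/q^2$ are large in terms of $\delta$, and the memory is at most $n/(k(q+1)(q+2))$.
\item Three algorithms complement these bounds. Given $\OPT$, the algorithm of \cite{AEFNS,Kuh} with a suitable threshold attains $\frac{q-1}{2q}$ (Theorem~\ref{thm:det}). A randomized algorithm attains $1/2-\eps$ with one query per element given $\OPT$ (Theorem~\ref{thm:rand}), and with $O(\eps^{-3/4}\log k)$ queries per element otherwise (Theorem~\ref{thm:free}).
\end{itemize}
Thus, given $\OPT$ and for large $k$, determinism costs a factor of about $1/(2\eps)$ in queries, whereas it costs no extra query in the monotone threshold rule. Without $\OPT$, a polynomial gap in $1/\eps$ remains, for example at $k=\lceil\eps^{-3}\rceil$.

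Unlike the algorithms of \cite{SZZ}, our three algorithms end with an exhaustive search. For fixed $k$, $q$ and $\eps$ this search makes $o(n)$ queries, so on long enough streams the separations also hold when every query is counted. Table~\ref{tab} compares the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\hline
Reference & Type & $\OPT$ given & Queries per element & Ratio\\
\hline\hline
Sun et al.~\cite{SZZ} & Det & yes & $2$ & $1/6$\\
Sun et al.~\cite{SZZ} & Det & no & $O(\eps^{-1}\log k)$ & $1/6-\eps$\\
Alaluf et al.~\cite{AEFNS} & Det & yes & $q$ & $1/2-2/q$\\
Alaluf et al.~\cite{AEFNS} & Det & no & $O(\eps^{-2}\log k)$ & $1/2-\eps$\\
\hline
Theorem~\ref{thm:np} & Det, non-preemptive & yes & $q$ & $\le 1/2-1/(2q)+\delta$\\
Theorem~\ref{thm:gen} & Det & yes & large $q$, on average & $\le 1/2-(1-\delta)/(2q)$\\
\hline
Theorem~\ref{thm:det} & Det, non-preemptive & yes & $q$ & $1/2-1/(2q)$\\
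Theorem~\ref{thm:rand} & Rand, non-preemptive & yes & $1$ & $1/2-\eps$\\
Theorem~\ref{thm:free} & Rand & no & $O(\eps^{-3/4}\log k)$ & $1/2-\eps$\\
\hline
\end{tabular}
\caption{One-pass non-monotone maximization under a cardinality constraint. The two middle rows are impossibility results, for large $k$ and under the memory bounds stated above.}
\label{tab}
\end{table}

\subsection{Related Work}

Hajiaghayi, Mittal and Monemizadeh~\cite{HMM} show that $4/9$ is the optimal one-pass ratio when the total number of queries is polynomial and the memory is nearly linear in $k$. A superpolynomial search is therefore unavoidable near $1/2$. Their bound and that of \cite{FNSZ} apply to randomized algorithms as well, and do not distinguish between constant numbers of queries per element. In the offline model, Li et al.~\cite{LFKK} prove query lower bounds that are at most linear in $n$, and Balkanski et al.~\cite{BDKP} study algorithms with very few queries per element. A recent paper~\cite{Faster} shows that a deterministic ratio of exactly $1-1/e$ for monotone functions needs $\Omega(n^{4/3})$ queries. We know of no earlier bound showing that non-monotonicity forces a deterministic streaming algorithm to make a growing number of queries per element.

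Our construction starts from the coverage functions of Feldman et al.~\cite{FNSZ}, with slightly different weights. Checking submodularity by second derivatives, and repairing it with a small concave term, follows Vondr\'ak~\cite{Von}. Letting one element destroy the value of another is the familiar directed-cut gadget, used for example in \cite{BFS,AEFNS}. The new steps are Lemmas~\ref{lem:hide} and~\ref{lem:pin} and the compensation in the proof of Theorem~\ref{thm:gen}. Our randomized sieve is close in spirit to the random buffer of Chekuri, Gupta and Quanrud~\cite{CGQ}, the subsampling of Feldman, Karbasi and Kazemi~\cite{FKK}, and the fractional sieve of \cite{AEFNS}.

\subsection{Organization}

Section~\ref{sec:pre} defines the model. Section~\ref{sec:lb} proves the lower bound without preemption and then removes that assumption. Section~\ref{sec:alg} gives the algorithms, first with and then without knowledge of $\OPT$. Section~\ref{sec:con} lists open questions.

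\section{Preliminaries}\label{sec:pre}

\begin{definition}[Submodular Maximization]
Let $N$ be a set of $n$ elements. A function $f:2^N\to\mathbb R$ is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq N$. For non-negative submodular $f$ and $K\subseteq N$, let $\best(K)=\max\{f(S):S\subseteq K,\ |S|\le k\}$. The goal is to approximate $\OPT=\best(N)$.
\end{definition}

We write $f(e\mid S)=f(S+e)-f(S)$. For a vector $w$, we write $w(S)=\sum_{u\in S}w(u)$.

\begin{definition}[Streaming Algorithm]
The algorithm knows $n$, $k$ and $f(\emptyset)$, and maintains a set of elements, its memory. When $e$ arrives, it may query $f$ on any subsets of the memory together with $e$, feasible or not. It then chooses which of these elements to keep. It may retain any other information. After the pass, it may query subsets of its memory for free, and it returns one of size at most $k$. It is non-preemptive if every element is either discarded on arrival or kept to the end.
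\end{definition}

The function and the order are fixed before any random choices, and the ratio of a randomized algorithm refers to its expected value. We assume that an algorithm obeys its resource limits whatever answers it receives. Enforcing this changes nothing on legal inputs.

We identify sets with their indicator vectors. A $C^2$ function on $[0,1]^N$ whose mixed partial derivatives $\partial_a\partial_b$, $a\ne b$, are all non-positive is submodular on $\{0,1\}^N$, as one sees by integrating over two-dimensional faces. We also use the following lemma.

\begin{lemma}[Buchbinder et al.~\cite{BFNS}]\label{lem:bfns}
If $g$ is non-negative and submodular, and a random set $Y$ contains each element with probability at most $p$, not necessarily independently, then $\mathbb E\,g(Y)\ge(1-p)g(\emptyset)$.
\end{lemma}

\section{Lower Bounds for Deterministic Algorithms}\label{sec:lb}

The adversary answers all queries from a monotone function whose optimum is about $1/2$. Afterwards it selects $k$ discarded elements. As in \cite{FNSZ}, they can be given total value about $1$ without changing any answer. We raise the value of each by a further fraction $\beta$, and let each of the $q$ sets against which it was tested cancel this bonus. When all $q$ sets are present the bonus is cancelled $q$ times, so non-negativity allows $\beta\approx1/(q-1)$. This suggests the ratio $\frac{1}{2(1+\beta)}=\frac{q-1}{2q}$.

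The difficulty is that the bonus must cancel \emph{exactly} on every query. The queried sets may overlap in any way, may have any size, and, with preemption, may test many elements at once.

\subsection{The Adversary's Answers}

Fix $\eta\in(0,10^{-3}]$ and $h\ge1$, and put
\[
\beta=\frac1{h-1+3\eta},\qquad s=\eta^2k .
\]
In this section, constants in $O(\cdot)$ depend only on $\eta$, and $k/h$ is large in terms of $\eta$.

The adversary cuts the stream into consecutive \emph{phases} $V_1,\dots,V_k$, and fixes the phase of each element when it arrives. Let $A_j=\sqrt{1-j/(k+1)}$ for $0\le j\le k$. For $1\le j\le k$, let
\[
a_j=A_{j-1}-A_j,\qquad \lambda_j=\ln\frac{A_{j-1}}{A_j},\qquad
\Pi_j(X)=\exp\Big(-\sum_{i\le j}\lambda_i|X\cap V_i|\Big).
\]
Since $A_{j-1}^2-A_j^2=1/(k+1)$, we have
\begin{equation}\label{eq:weights}
a_jA_j\le\frac1{2(k+1)},\qquad a_j\le A_k\le k^{-1/2},\qquad
\frac1{2(k+1)}\le\lambda_j\le\frac1{2(k+1-j)}.
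\end{equation}
Let $\sigma(z)=\max\{1-z,0\}^3$, which is convex, non-increasing and $C^2$. Every query $X$ is answered by $F(X)=G(X)+\Phi(|X|)$, where
\begin{align*}
G(X)&=1-\sum_{j=1}^ka_j\Pi_j(X)-A_k\Pi_k(X),\\
\Phi(t)&=40\beta\Big(1-\sigma\Big(\frac{\eta t}{4k}\Big)\Big)+200\beta\eta\Big(1-\sigma\Big(\frac t{4s}\Big)\Big).
\end{align*}
Both $G$ and $\Phi(|X|)$ are non-negative and submodular. Define
\[
v_0=\tfrac12+k^{-1/2}+230\beta\eta,\qquad v_1=1-k^{-1/2}+\beta(1-5\eta),
\]
so that $v_0<v_1$. The adversary announces at the start that $\OPT=v_1$.

\begin{lemma}\label{lem:close}
Run a deterministic algorithm against these answers. Suppose that a non-negative submodular $f$ agrees with $F$ on all queries of the pass and on all subsets of the final memory, and that $f(O)\ge v_1$ for some $O$ of size $k$. Then there is an instance with $\OPT=v_1$ on which the algorithm obtains at most $v_0$.
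\end{lemma}

\begin{proof}
We first show that $F(X)\le v_0$ when $|X|\le k$. Let $n_i=|X\cap V_i|$. By $e^z\ge1+z$,
\[
\Pi_j(X)=A_j\exp\Big(-\ln A_j-\sum_{i\le j}\lambda_in_i\Big)\ge A_j\Big(1-\ln A_j-\sum_{i\le j}\lambda_in_i\Big).
\]
Hence
\[
1-G(X)\ge\sum_ja_jA_j(1-\ln A_j)-\sum_in_i\lambda_i\sum_{j\ge i}a_jA_j .
\]
The function $z(1-\ln z)$ increases from $0$ to $1$ on $[0,1]$ and has integral $3/4$. The first sum is a lower Riemann sum for it with mesh at most $k^{-1/2}$, so it is at least $3/4-k^{-1/2}$. By \eqref{eq:weights}, the second sum is at most $\sum_in_i/(4(k+1))\le1/4$. Also $\Phi(k)\le230\beta\eta$, because $1-\sigma(z)\le\min\{3z,1\}$. Thus $F(X)\le v_0$.

The optimum of $(1-\xi)F+\xi f$ is continuous in $\xi$. It is at most $v_0$ at $\xi=0$ and at least $v_1$ at $\xi=1$, so it equals $v_1$ for some $\xi\in[0,1]$. On that function the algorithm receives the same answers, and its output has the same value as under $F$.
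\end{proof}

\subsection{Hiding a Better Solution}

Let $m$ be the largest index with $A_m\ge\eta$. By \eqref{eq:weights}, $A_m\le2\eta$, and therefore
\begin{equation}\label{eq:early}
\sum_{j\le m}a_j\ge1-2\eta,\qquad\text{and for $j\le m$,}\quad a_j\le\bar a:=\frac1{2\eta k},\quad\lambda_j\le\frac1{2\eta^2k}.
\end{equation}
Only the first $m$ phases receive a bonus. We fix three $C^2$ functions from $[0,\infty)$ to $[0,1]$.
\begin{itemize}
\item $\theta(t)=\sigma(\eta t/k)$ switches the bonus off on large sets.
\item $\rho$ switches it off on small sets. It is $0$ on $[0,s]$ and $1$ on $[2s,\infty)$, with $0\le\rho'\le2/s$ and $|\rho''|\le6/s^2$. In between one can take $6z^5-15z^4+10z^3$ with $z=t/s-1$.
\item $\chi$ switches it off on the tested sets. It depends only on $\eta$, vanishes on $[1-\eta,\infty)$, and has $\chi(0)=1-2\eta$ and $-1\le\chi'\le0$.
\end{itemize}

Suppose that we have chosen $o_j\in V_j$ for every $j$. Let $O=\{o_1,\dots,o_k\}$ and $D=N\setminus O$. Suppose also that for each $j\le m$ we have chosen weights
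\begin{equation}\label{eq:kappa}
\kappa_j:D\to[0,2/s]\qquad\text{with}\qquad\kappa_j(D)\le h .
\end{equation}
Write a point of $[0,1]^N$ as $(x,y)$, where $x\in[0,1]^D$ and $y_j$ is the coordinate of $o_j$. Let $|\cdot|$ denote the sum of the coordinates, let $t=|x|+|y|$, and let $\kappa_j(x)=\sum_u\kappa_j(u)x_u$. Define $\Pi_j(x)$ by replacing $|X\cap V_i|$ with $\sum_{u\in V_i-o_i}x_u$. Put
\[
g(x,y)=1-\sum_{j=1}^k(1-y_j)a_j\Pi_j(x)-A_k\Pi_k(x).
\]
This function has non-positive mixed partials, and $g\ge\sum_jy_ja_j$. For $j\le m$ let
\[
\mu_j(x)=a_j\theta(|x|)\chi(\kappa_j(x)),\qquad
\ell_j(x)=a_j\big((1-2\eta)\theta(|x|)-\kappa_j(x)-\eta\big),\qquad c_j=\mu_j-\ell_j,
\]
and let $\mu_j=0$ for $j>m$. With $\Lambda=h/(\eta k)$, define
\[
P=\sum_{j\le m}y_j\ell_j+\Lambda\Big(1-\prod_{j\le m}\Big(1-\frac{y_jc_j}\Lambda\Big)\Big),\qquad H=\Phi(t)+\beta\rho(t)P .
\]
If $o_j$ is the only element of $O$ present, then $P=\mu_j$, which stays at zero however often the bonus is cancelled. If many elements of $O$ are present, each contributes about $\ell_j$, which is linear in $\kappa_j$. So the concave term $\Phi$ has to absorb the curvature of only a few of the functions $\mu_j$.

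\begin{lemma}\label{lem:hide}
The functions $g$ and $H$ have the following properties.
\begin{itemize}
\item[(a)] $H$ has non-positive mixed partials, and $H\ge-\sum_jy_ja_j$.
\item[(b)] $(g+H)(O)\ge v_1$.
\item[(c)] If $X\cap O=\emptyset$, then $(g+H)(X)=F(X)$. If $X\cap O=\{o_j\}$ and $X\subseteq V_1\cup\dots\cup V_j$, then
\[
(g+H)(X)=F(X)+\beta\rho(|X|)\,\mu_j(X-o_j).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The functions $\mu_j$ and $\ell_j$ are non-increasing. Since $-1\le\chi'\le0$, the function
\[
c_j=a_j\Big(\eta+\kappa_j(x)-\theta(|x|)\big(\chi(0)-\chi(\kappa_j(x))\big)\Big)
\]
is non-decreasing and satisfies $\eta a_j\le c_j\le(h+\eta)\bar a\le\Lambda$. Hence
\begin{equation}\label{eq:sandwich}
\sum_{j\le m}y_j\ell_j\le P\le\sum_{j\le m}y_j\mu_j ,
\end{equation}
and $\pi_j=\prod_{i\le m,\,i\ne j}(1-y_ic_i/\Lambda)$ is non-increasing with values in $[0,1]$. For $j\le m$ and $u\in D$,
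\[
\partial_{y_j}P=\mu_j-(1-\pi_j)c_j,\qquad
\partial_uP=\sum_{j\le m}y_j\big((1-\pi_j)\partial_u\ell_j+\pi_j\partial_u\mu_j\big)\le0 .
\]
So all first partials of $P$ are at most $\bar a$. Moreover $\partial_{y_j}P$ is non-increasing in every variable, so every mixed partial of $P$ that involves a $y$-coordinate is non-positive. For $u,v\in D$,
\[
\partial_u\partial_vP=\sum_{j\le m}y_j(1-\pi_j)\partial_u\partial_v\ell_j+\sum_{j\le m}y_j\pi_j\partial_u\partial_v\mu_j+\sum_{j\le m}y_j\,\partial_v\pi_j\,\partial_uc_j .
\]
The third sum is non-positive, and the first two vanish when $|x|\ge k/\eta$. The first is at most $\max\theta''=6\eta^2/k^2$. For the second, \eqref{eq:kappa} gives $|\partial_u\partial_v\mu_j|=O(a_j/k^2)$. The quantity $\sum_jy_j\pi_jc_j/\Lambda$ is the probability that exactly one of $m$ independent events occurs, so it is at most $1$. Hence $\sum_jy_j\pi_ja_j\le\Lambda/\eta=O(h/k)$. The second sum is therefore $O(h/k^3)$, which is at most $\eta^2/k^2$ because $k/h$ is large. We conclude that all mixed partials of $P$ are at most $7\eta^2/k^2$, and that they are non-positive when $t\ge2k/\eta$.

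For distinct coordinates $a,b$ we have
\[
\partial_a\partial_bH=\Phi''+\beta\rho\,\partial_a\partial_bP+\beta\big[\rho'(\partial_aP+\partial_bP)+\rho''P\big].
\]
The function $1-\sigma(t/T)$ is concave, with second derivative at most $-3/T^2$ for $t\le T/2$. So the first term of $\Phi$ contributes at most $-7.5\beta\eta^2/k^2$ for $t\le2k/\eta$, which absorbs $\beta\rho\,\partial_a\partial_bP$. The bracket vanishes unless $t\le2s$. In that range $\kappa_j(x)\le4$, so \eqref{eq:sandwich} and $\bar as=\eta/2$ give $|P|\le5\eta$. The bracket is then at most $4\bar a/s+30\eta/s^2=32\eta/s^2$, while the second term of $\Phi$ contributes at most $-37.5\beta\eta/s^2$. Thus $\partial_a\partial_bH\le0$.

Next, $\kappa_j(x)\le h$ gives $\ell_j\ge-a_j/\beta-a_j(1-\theta(|x|))$. By \eqref{eq:sandwich},
\[
\beta\rho P\ge-\sum_jy_ja_j-\beta\big(1-\theta(|x|)\big).
\]
Concavity of $1-\sigma$ gives $\Phi(t)\ge\Phi(|x|)\ge10\beta(1-\theta(|x|))$. Hence $H\ge-\sum_jy_ja_j$.

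(b) We have $g(O)=1-A_k$ and $\rho(k)=1$. By \eqref{eq:early} and \eqref{eq:sandwich}, $P(O)\ge(1-3\eta)(1-2\eta)\ge1-5\eta$.

(c) The first claim is immediate. For the second, let $x=X-o_j$, so that $P(X)=\mu_j(x)$. The terms with index below $j$ are the same in $g(X)$ and in $G(X)$. The remaining subtracted terms add up to $A_j\Pi_j(x)$ in $g$, and to $A_{j-1}e^{-\lambda_j}\Pi_j(x)=A_j\Pi_j(x)$ in $G$.
\end{proof}

\subsection{Lower Bound without Preemption}

\begin{theorem}\label{thm:np}
For every integer $q\ge1$ and every $\delta>0$ there is $k_0$ such that the following holds for $n\ge k\ge k_0$. A deterministic non-preemptive algorithm that makes at most $q$ queries at each arrival and stores at most $n-k$ elements has ratio at most $\frac{q-1}{2q}+\delta$, even if it is given $\OPT$.
\end{theorem}

\begin{proof}
Take $h=q$. The algorithm discards at least $k$ elements; let $o_j$ be the $j$-th of them. For $j<k$ the adversary ends phase $j$ with $o_j$, and phase $k$ is the rest of the stream.

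For $j\le m$, let $\mathcal Q_j$ consist of the queries of size greater than $s$ that contain $o_j$. There are at most $q$ of them. For $u\in D$, let $\kappa_j(u)$ be the maximum of $1/(|Q|-1)$ over all $Q\in\mathcal Q_j$ containing $u$, or $0$ if there is none. Then \eqref{eq:kappa} holds, so by Lemma~\ref{lem:hide} the function $f=g+H$ is non-negative and submodular, and $f(O)\ge v_1$.

We have $f=F$ on all sets disjoint from $O$, including the subsets of the final memory. A query $Q$ containing $o_j$ is made when $o_j$ arrives. It therefore lies in the first $j$ phases and contains no other element of $O$. If $j>m$, then $\mu_j=0$, and if $|Q|\le s$, then $\rho(|Q|)=0$. Otherwise $\kappa_j(Q-o_j)\ge1$, so $\mu_j(Q-o_j)=0$. In each case Lemma~\ref{lem:hide}(c) gives $f(Q)=F(Q)$.

By Lemma~\ref{lem:close} the ratio is at most $v_0/v_1$. As $k\to\infty$, this tends to
\[
\frac{(q-1+3\eta)/2+230\eta}{q-2\eta},
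\]
which is less than $\frac{q-1}{2q}+\delta$ for small $\eta$.
\end{proof}

\subsection{Lower Bound with Preemption}

A preemptive algorithm can hold a batch of elements and query them together. Every element may then lie in far more than $q$ queries, so the weights above would be too large. We will instead cancel most of the bonus by slightly changing the values of other elements in the batch. The next lemma finds an element for which this is possible outside a total weight of about $q$.

\begin{lemma}\label{lem:pin}
Let $\emptyset\ne W\subseteq N$, and let $\mathcal Q$ be a family of non-empty subsets of $N$. There exist $o\in W$ and, for every $u\in N$, a number $\tau(u)\in\{|Q|:Q\in\mathcal Q\}\cup\{\infty\}$ and a vector $\alpha_u\in[-1,1]^W$, such that
\begin{itemize}
\item $\sum_{u\in N}1/\tau(u)\le|\mathcal Q|/|W|$;
\item $\alpha_u(o)=1$, and $\alpha_u(Q\cap W)=0$ whenever $u\in Q\in\mathcal Q$ and $|Q|<\tau(u)$.
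\end{itemize}
\end{lemma}

\begin{proof}
Fix $u$, and list the members of $\mathcal Q$ containing $u$ as $Q_1,\dots,Q_p$ by non-decreasing size. Call $e\in W$ \emph{free at stage $i$} if some $\alpha\in[-1,1]^W$ has $\alpha(e)=1$ and $\alpha(Q_l\cap W)=0$ for all $l\le i$. Every element is free at stage $0$.

At stage $i$, at most $i$ elements are not free. Otherwise the $i$ homogeneous equations would have a non-zero solution supported on these elements. Dividing it by a coordinate of largest absolute value would show that one of them is free.

Let $\tau_e(u)=|Q_i|$ for the first stage $i$ at which $e$ is not free, and let $\tau_e(u)=\infty$ if there is no such stage. The $l$-th element to lose its freedom does so at stage $l$ or later. Hence $\sum_{e\in W}1/\tau_e(u)\le\sum_{l\le p}1/|Q_l|$. Summing over $u$ gives $\sum_e\sum_u1/\tau_e(u)\le|\mathcal Q|$. Choose $o$ to minimize the inner sum, put $\tau=\tau_o$, and let $\alpha_u$ be a witness for the last stage at which $o$ is free.
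\end{proof}

\begin{theorem}\label{thm:gen}
For every $\delta\in(0,1)$ there is $C$ such that the following holds for all integers $q\ge C$, $k\ge Cq^2$, $M\ge1$ and $n\ge k(q+1)(q+2)M$. A deterministic algorithm that makes at most $qn$ queries during the pass and stores at most $M$ elements has ratio at most $\frac12-\frac{1-\delta}{2q}$, even if it is given $\OPT$.
\end{theorem}

\begin{proof}
Take $\eta=\delta/1000$ and $h=q+2$.

\emph{Step 1: choosing the phases and $O$.}
Cut the stream into blocks of $B=(q+2)M$ elements, ignoring an incomplete last block. A block is \emph{cheap} if at most $(q+1)B$ queries are made during it. The number of cheap blocks exceeds
\[
\frac nB-1-\frac{qn}{(q+1)B}\ge k-1 .
\]
For $j<k$ the adversary ends phase $j$ with the $j$-th cheap block, and phase $k$ is the rest of the stream.

For $j\le k$, let $W_j$ be the set of elements of the $j$-th cheap block that are not in memory when that block ends. Then $|W_j|\ge(q+1)M$. A query that meets $W_j$ is made during that block, so it lies in the first $j$ phases and meets no other $W_i$. The final memory meets no $W_j$.

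Apply Lemma~\ref{lem:pin} to $W_j$ and the queries of size at least $s/2$ made during that block. We obtain $o_j$, $\tau_j$ and vectors $\alpha_{ju}$. The weights $\kappa_j(u)=1/\tau_j(u)$ satisfy \eqref{eq:kappa}, because $(q+1)B/|W_j|\le q+2$. Define $g$ and $H$ from these choices.

\emph{Step 2: the compensation.}
Let $E=(V_1\cup\dots\cup V_m)\setminus O$, let $z$ be the restriction of $x$ to $E$, and let $r=|z|+1$. For $j\le m$ and $u\in E$, define
\[
\omega_{ju}(z)=\sigma\big(r\kappa_j(u)\big),\qquad
\Omega_j(z)=\sum_{u\in E}z_u\omega_{ju}(z),\qquad
b_j(z)=\frac{\rho(r)\mu_j(z)}{\Omega_j(z)} .
\]
Here $z$ is extended by zeros outside $E$, and $b_j=0$ wherever the numerator vanishes. Put
\[
\Gamma(z)=\sum_{j\le m}\ \sum_{u\in E}\ \sum_{d\in W_j-o_j}\alpha_{ju}(d)\,z_uz_d\,\omega_{ju}(z)\,b_j(z).
\]
The numerator of $b_j$ vanishes outside the closed region where $s-1\le|z|\le k/\eta$ and $\kappa_j(z)\le1-\eta$. Inside this region, Jensen's inequality gives, for large $k$,
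\[
\Omega_j(z)\ge|z|\,\sigma\Big(\frac{r\kappa_j(z)}{|z|}\Big)\ge(s-1)(\eta/2)^3 .
\]
So $b_j$ is $C^2$. In the same region, the partials of order $i\in\{0,1,2\}$ of each of $\rho(r)$, $\theta(|z|)$, $\chi(\kappa_j(z))$, $\omega_{ju}$ and $\Omega_j/k$ are $O(k^{-i})$. Since $\Omega_j/k$ is bounded away from zero and $a_j=O(1/k)$, the partials of order $i$ of $\omega_{ju}b_j$ are $O(k^{-2-i})$.

The sets $W_j$ are disjoint, so each ordered pair $(u,d)$ occurs at most once in $\Gamma$. Also $|\alpha_{ju}(d)|\le1$, and $|z|\le k/\eta$ on the support. The product rule now gives
\begin{equation}\label{eq:gamma}
|\Gamma|=O(1),\qquad|\partial_u\Gamma|=O(1/k),\qquad|\partial_u\partial_v\Gamma|=O(1/k^2),
\end{equation}
with constants that do not depend on $q$. Moreover $\Gamma(0)=0$, and $\Gamma=0$ for $|z|\ge k/\eta$.

\emph{Step 3: the final function.}
Write
\[
g=1-\sum_{j\le m}(1-y_j)a_j\Pi_j-\Pi_mR,\qquad
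R=\sum_{j>m}(1-y_j)a_j\frac{\Pi_j}{\Pi_m}+A_k\frac{\Pi_k}{\Pi_m}.
\]
The function $R$ depends only on the coordinates in phases after $m$, and equals $A_m$ when these are zero. It is non-negative and non-increasing, and has non-negative mixed partials.

Let $\widetilde\Pi=\Pi_m-\beta\Gamma/A_m$. For $|z|\le k/\eta$ and $u,v\in E$, \eqref{eq:weights} and \eqref{eq:early} give
\[
\Pi_m\ge e^{-1/(2\eta^3)},\qquad-\partial_u\Pi_m\ge\frac{\Pi_m}{2(k+1)},\qquad\partial_u\partial_v\Pi_m\ge\frac{\Pi_m}{4(k+1)^2}.
\]
We have $\beta\le1/q$ and $A_m\ge\eta$. So by \eqref{eq:gamma}, once $q$ is large in terms of $\eta$, the function $\widetilde\Pi$ is also non-negative and non-increasing with non-negative mixed partials. Then so is the product $\widetilde\Pi R$. In addition, $\widetilde\Pi\le\widetilde\Pi(0)=1$.

Let $\tilde g$ be $g$ with $\Pi_mR$ replaced by $\widetilde\Pi R$. It has non-positive mixed partials, and $\tilde g\ge\sum_jy_ja_j$. By Lemma~\ref{lem:hide},
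\[
f=\tilde g+H=g+H+\beta\Gamma R/A_m
\]
is non-negative and submodular, and $f(O)\ge v_1$.

\emph{Step 4: consistency with the answers.}
Let $X$ be a query or a subset of the final memory.
\begin{itemize}
\item Case 1: $X$ meets no $W_j$ with $j\le m$. Then $\Gamma=0$, and Lemma~\ref{lem:hide}(c) gives $f(X)=F(X)$.
\item Case 2: $X$ meets $W_j$ for some $j\le m$. Then $R=A_m$ and $z=X\setminus\{o_j\}$, and only the index $j$ contributes to $\Gamma$. Let $I=1$ if $o_j\in X$ and $I=0$ otherwise, so that $r=|X|+1-I$. By Lemma~\ref{lem:hide}(c),
\[
f(X)-F(X)=\beta\big(I\rho(r)\mu_j(z)+\Gamma(z)\big).
\]
If $\rho(r)\mu_j(z)=0$, both terms vanish. Otherwise $|X|>s-1\ge s/2$. Every $u\in X\setminus\{o_j\}$ with $\omega_{ju}(z)>0$ has $|X|\le r<\tau_j(u)$. For such $u$, Lemma~\ref{lem:pin} gives $\sum_{d\in W_j-o_j}\alpha_{ju}(d)z_d=-I$. Hence $\Gamma(z)=-I\,\Omega_j(z)b_j(z)=-I\rho(r)\mu_j(z)$, and $f(X)=F(X)$.
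\end{itemize}

Lemma~\ref{lem:close} now applies. For $k\ge q^2/\eta^2$ we have $k^{-1/2}\le2\beta\eta$, so the ratio is at most
\[
\frac{v_0}{v_1}\le\frac{1/2+232\beta\eta}{1+\beta(1-7\eta)}\le\frac12-\frac{1-471\eta}{2(q+3)}\le\frac12-\frac{1-\delta}{2q},
\]
where the last inequality holds for $q$ large in terms of $\delta$.
\end{proof}

Fix $\delta<1/2$ and take $q=\lfloor(1-2\delta)/(2\eps)\rfloor$. For small $\eps$ and $k\ge C/\eps^2$, the theorem shows that a deterministic $(1/2-\eps)$-approximation storing at most $\eps^2n/k$ elements makes more than $qn$ queries on some input. This is the bound stated in the abstract.

\section{Streaming Algorithms with Few Queries}\label{sec:alg}

From now on, $O$ denotes an optimal solution. Each algorithm returns a set of value $\best(K)$, where $K$ is its final memory. Call a set \emph{increasing} if it can be ordered so that each element has a non-negative marginal value with respect to its predecessors. The next lemma is a short form of the analysis in \cite{AEFNS}.

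\begin{lemma}\label{lem:sieve}
Let $S_1,\dots,S_p\subseteq K$ be increasing sets of size at most $k$, and let $\xi_1,\dots,\xi_p\ge0$ sum to $1$. If $\sum_i\xi_if(e\mid S_i)\le T/k$ for all $e\notin K$, then
\[
\best(K)\ge\min\Big\{T,\ \sum_i\xi_if(O\cup S_i)-T\Big\}.
\]
\end{lemma}

\begin{proof}
Let $O'=O\cap K$ and $a=|O\setminus K|/k$. Fix $S=S_i$, and let $w(u)\ge0$ be the marginal value of $u$ in the order of $S$. By submodularity, $f(X)\ge f(\emptyset)+w(X)$ for $X\subseteq S$, with equality for $X=S$. Let $A$ consist of the $\min\{ak,|S|\}$ elements of $S$ with the largest $w$. Then $|O'\cup A|\le k$ and $w(A)\ge a\,w(S)$. Hence
\begin{align*}
f(O'\cup S)&\le f(O'\cup A)+f(S)-f\big(A\cup(O'\cap S)\big)\\
&\le\best(K)+w(S)-w(A)\le(2-a)\best(K).
\end{align*}
Also $f(O\cup S)\le f(O'\cup S)+\sum_{e\in O\setminus K}f(e\mid S)$. Averaging over $i$ gives $\sum_i\xi_if(O\cup S_i)\le(2-a)\best(K)+aT$. If $\best(K)<T$, the right side is at most $\best(K)+T$.
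\end{proof}

\subsection{Algorithms Knowing OPT}

The deterministic algorithm is that of \cite{AEFNS,Kuh}. It keeps $q$ sets $S_1,\dots,S_q$ and uses $T=\frac{q-1}{2q}\OPT$. An arriving $e$ joins the first $S_i$ with $|S_i|<k$ and $f(e\mid S_i)\ge T/k$, and is discarded if there is none. The values $f(S_i)$ are remembered, so each test costs one query.

\begin{theorem}\label{thm:det}
Given $\OPT$, this deterministic non-preemptive algorithm has ratio $\frac{q-1}{2q}$. It stores at most $qk$ elements and makes at most $q$ queries per element.
\end{theorem}

\begin{proof}
A set that reaches size $k$ has value at least $T$. If none does, every discarded element has marginal value below $T/k$ with respect to every $S_i$. The sets are disjoint, so Lemma~\ref{lem:bfns} gives $\frac1q\sum_if(O\cup S_i)\ge(1-1/q)\OPT=2T$. Now apply Lemma~\ref{lem:sieve}.
\end{proof}

Our randomized algorithms \emph{mark} each element independently with probability $\eps$. A \emph{sieve} with parameter $U$ consists of a solution $S$ and a store containing $S$, both initially empty. When it is fed an element $e$, it tests whether $|S|<k$ and $f(e\mid S)\ge U/k$. If so, it stores $e$, and it adds $e$ to $S$ exactly when $e$ is marked.

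We need two facts. First, let $Y$ be the set of marked elements, and let $\underline f(Y)=\min_{S\subseteq Y}f(O\cup S)$. Taking the union and the intersection of minimizers shows that $\underline f$ is submodular. By Lemma~\ref{lem:bfns},
\begin{equation}\label{eq:marks}
\underline f(Y)\le\OPT\qquad\text{and}\qquad\mathbb E\,\underline f(Y)\ge(1-\eps)\OPT .
\end{equation}
Second, a sieve decides to store an element without looking at its mark, and stops after storing $k$ marked elements. So, by the Chernoff bound, for every integer $L\ge2k/\eps$ and from any state,
\begin{equation}\label{eq:cap}
\Pr[\text{the sieve stores more than $L$ further elements}]\le e^{-\eps L/8}.
\end{equation}

\begin{theorem}\label{thm:rand}
For every $\eps\in(0,1/2)$ there is a randomized non-preemptive algorithm that, given $\OPT$, has ratio $1/2-\eps$. It stores $O((k+\log(1/\eps))/\eps)$ elements and makes at most one query per element.
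\end{theorem}

\begin{proof}
Run one sieve with parameter $\OPT/2$. If its solution reaches size $k$, it has value at least $\OPT/2$. Otherwise Lemma~\ref{lem:sieve} applies with $T=\OPT/2$. In both cases $\best(K)\ge\underline f(Y)-\OPT/2$, and by \eqref{eq:marks} the right side has expectation at least $(1/2-\eps)\OPT$.

Stop storing after $\lceil(2k+8\ln(1/\eps))/\eps\rceil$ elements. By \eqref{eq:cap}, this changes the run with probability at most $\eps$, so it costs at most $\eps\,\OPT$. Finally, rescale $\eps$.
\end{proof}

\subsection{Algorithm without Knowing OPT}

The usual guessing of $\OPT$~\cite{BMKK} would cost $O(\eps^{-1}\log k)$ queries per element, which is more than our deterministic lower bound. We therefore use a coarser grid, and refine it only where two coarse sieves cannot stand in for a guess between them.

Let $\gamma=\eps^{3/4}$. For each \emph{level} $U\in\{(1+\gamma)^i:i\in\mathbb Z\}$ there is a \emph{coarse} sieve with parameter $U$ and solution $S_U$. Put $r_U=|S_U|/k$ and $p_U=r_U/(1-r_U)$. Level $U$ is \emph{safe} if $r_U<1$ and some level $U'>U$, its \emph{witness}, has $r_{U'}<1$ and $p_U-p_{U'}\le\eps/\gamma$. Initially every level is safe.

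Let $T$ be the largest value seen so far among $\emptyset$, the singletons and the sets $S_U$. We keep a set of value $T$ in memory. Coarse sieves with $U>kT$ have rejected every element, so they need neither storage nor queries.

\begin{algorithm}[ht]
\caption{Sieves with Refinement on Demand}\label{alg}
\begin{algorithmic}[1]
\For{each arriving element $e$}
\State Update $T$ with $f(\{e\})$, feed $e$ to the coarse sieves, and update $T$ again.
\State Delete all levels with $(1+\gamma)U\le T$, together with their sieves.
\State Delete the fine sieves of all safe levels.
\For{each level $U$ that was safe before $e$, with witness $U'$, and is now unsafe}
\For{each power $V$ of $1+\eps$ in $[U,(1+\gamma)U)$ and each $Z\in\{U,U'\}$}
\State Create a \emph{fine} sieve of level $U$ by copying coarse sieve $Z$ as it was before $e$.
\State Give it the parameter $Z^*=(V-r_ZZ)/(1-r_Z)$, with $r_Z$ taken before $e$.
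\EndFor
\EndFor
\State Feed $e$ to all fine sieves.
\EndFor
\State\Return the best feasible subset of the memory.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:free}
For every $\eps\in(0,1/2)$ and $n\ge k\ge2$ there is a randomized algorithm that is not given $\OPT$ and has the following properties.
\begin{itemize}
\item Its ratio is $1/2-\eps$.
\item It makes $O(\eps^{-3/4}\log k)$ queries per element and stores $O(\eps^{-7/4}(k+\log(n/\eps))\log k)$ elements.
\end{itemize}
\end{theorem}

\begin{proof}
We analyze Algorithm~\ref{alg} and rescale $\eps$ at the end.

\emph{Queries.} There are $O(\gamma^{-1}\log k)$ levels in $(T/(1+\gamma),kT]$. Let $\Delta=\eps^{1/4}$. Since $r_UU\le f(S_U)\le T$, every level $U\ge(1+\Delta)T$ has $r_U<1$ and $p_U\le1/\Delta$. If such a level $U$ is unsafe, then $p_U>p_{U'}+\eps/\gamma$ for all $U'>U$. Hence at most $1+\gamma/(\eps\Delta)=O(\eps^{-1/2})$ of these levels are unsafe. Only $O(\Delta/\gamma)=O(\eps^{-1/2})$ other levels survive. Each unsafe level has $O(\gamma/\eps)$ fine sieves. So at most $J=O(\eps^{-3/4}\log k)$ sieves are fed at each arrival.

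\emph{Value.} Assume $\OPT>0$, and let $V$ be the power of $1+\eps$ with $(1+\eps)V\le\OPT/2<(1+\eps)^2V$. We claim that
\begin{equation}\label{eq:value}
\best(K)\ge\underline f(Y)-(1/2+\eps)\OPT .
\end{equation}
This holds if $\best(K)\ge V$, since $V\ge(1/2-\eps)\OPT$. So suppose that $\best(K)<V$. Then $T<V$ throughout, and the level $U$ with $U\le V<(1+\gamma)U$ is never deleted.

Consider the last moment at which $U$ is safe, with witness $U'$, and take $r$ and $p$ at that moment. Choose $\xi\in[0,1]$ with $\xi U+(1-\xi)U'=V$. Let $S,S'$ be the final solutions of the two fine sieves then created for $V$. If $U$ is safe at the end, use the two coarse sieves instead.

Both new parameters are positive, because $r_ZZ\le T<V$. So $S$ and $S'$ are increasing. Neither has size $k$: the coarse solutions are not full while $U$ is safe, and a full fine solution would have value at least $r_ZZ+(1-r_Z)Z^*=V$. Since $Z^*=V+p_Z(V-Z)$ and $0\le V-U\le\gamma V$,
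\[
\xi U^*+(1-\xi)(U')^*=V+\xi(V-U)(p_U-p_{U'})\le(1+\eps)V .
\]
Every $e\notin K$ was rejected either by both coarse sieves before the copy or by both fine sieves after it. In either case,
\[
\xi f(e\mid S)+(1-\xi)f(e\mid S')\le(1+\eps)V/k\le\OPT/(2k).
\]
Since $S,S'\subseteq Y$, Lemma~\ref{lem:sieve} gives \eqref{eq:value}. By \eqref{eq:marks}, the expected value is at least $(1/2-2\eps)\OPT$.

\emph{Memory.} At most $nJ$ sieves are ever activated. Let $L=\lceil(2k+8\ln(nJ/\eps))/\eps\rceil$. Stop the algorithm if some sieve stores more than $L$ elements after the arrival at which it was activated. By \eqref{eq:cap} and a union bound, this has probability at most $\eps$, so it costs at most $\eps\,\OPT$. Each sieve then holds $O(L)$ elements, including those it copied, and the memory is $O(JL)$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:con}

Given $\OPT$, for large $k$ and under our memory bounds, keeping $q$ disjoint candidate sets is an optimal deterministic use of $q$ queries per element. This holds for every $q$ without preemption. With preemption, it holds up to a factor $1+o(1)$ in the distance from $1/2$ as $q$ grows. Randomization replaces all $q$ sets by one.

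Theorem~\ref{thm:gen} needs $q$ to be large, so it leaves open whether batched queries can beat $1/4$ with two queries per element. When $\OPT$ is unknown, the deterministic cost of the ratio $1/2-\eps$ lies between our $\Omega(1/\eps)$ and the $O(\eps^{-2}\log k)$ of \cite{AEFNS}. It would also be interesting to find the trade-off when the final search must be polynomial. Theorem~\ref{thm:np} shows that a deterministic non-preemptive algorithm needs at least nine queries per element to approach the ratio $4/9$ of \cite{HMM}.

\end{document}
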